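\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\LSE}{\mathcal{L}_{SE}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}

\title{Discrete Diffusion Models: A Short Proof of the $\tau$-leaping Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liang, Liang, Lai and Shroff proved that $\tau$-leaping for uniform discrete diffusion on $[S]^d$ reaches KL error $\eps$ in $\tilde O(d^2S/\eps)$ steps. Dmitriev, Huang and Wei later obtained $\tilde O(d/\eps)$. Both proofs interpolate the sampler in continuous time and compare it with the time-reversed forward process. We give a short, self-contained proof that needs neither process. It starts from the discrete-time variational bound and evaluates the cost of one step directly. The probability that a token changes during a step is a multiple of the true score, minus a correction that is symmetric in the two states. The log-score is antisymmetric, so the two are orthogonal, and no regularity of the score in time is needed. The only external tool is the log-sum inequality. We obtain the theorem of Liang et al.\ with explicit constants, with $d$ in place of $d^2S$, and without bounded score estimates. The proof allows any rule for resolving multiple jumps, and it extends to the Euler method and Tweedie $\tau$-leaping.
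\end{abstract}

\section{Introduction}

A discrete diffusion model generates $d$ tokens from a vocabulary of size $S$ by undoing a process that replaces tokens with noise \cite{austin,campbell,lou}. The sampler sees the data only through estimated probability ratios, called scores, at finitely many times. A standard sampler is $\tau$-leaping \cite{gillespie,campbell}, which freezes the scores during each step and updates all tokens in parallel.

The main result of Liang, Liang, Lai and Shroff \cite[Theorem~2]{liang} concerns this sampler under uniform noise. Suppose that the estimates lie in $[M^{-1},M]$ and have total score-entropy error $\es$, and that the steps satisfy $t_{k+1}-t_k\le\kappa\min\{1,T-t_k\}$ for a small parameter $\kappa$. Their theorem compares the output law $p_{T-\delta}$ with the slightly noised data law $q_\delta$:
\begin{equation}\label{eq:target}
\KL{q_\delta}{p_{T-\delta}}\lesssim d(\log S)e^{-T}+\es+\kappa d^2S\big(T+\log(MS\delta^{-1})\big).
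\end{equation}
Thus $\tilde O(d^2S/\eps)$ steps suffice for accuracy $\eps$.

We know of two routes to this guarantee. (1) \textbf{(Differential inequality)} The proof in \cite{liang} differentiates the KL divergence between two conditioned continuous-time chains. It then bounds how fast the true score changes in time, which requires comparing posteriors at nearby times. (2) \textbf{(Change of measure)} The proof of the sharper bound in \cite[Theorem~1]{dhw} applies Girsanov's theorem for jump processes. It splits the resulting integrand with a Bregman identity, and uses a martingale property to separate estimation from discretization. It treats the version of the sampler that adds jumps modulo $S$. Both routes study what happens inside a step, although the sampler and the hypothesis on the scores involve only the grid points. This suggests the following question.

\medskip
\noindent{\em Question: Does \eqref{eq:target} follow from a direct calculation with the one-step transition probabilities?}
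\medskip

We show that it does. The entire proof is in Section~\ref{sec:proof}.

\subsection{Our Contributions}

\textbf{A Direct One-Step Analysis:} We bound the sampler's transition probability below by a single Poisson outcome. The logarithm of this bound is a sum over coordinates, so its expectation involves only the posterior of one token at a time. That posterior has an exact two-term formula, \eqref{eq:mu}, whose second term is symmetric. This calculation (Lemma~\ref{lem:step}) replaces both the continuous-time comparison and the analysis of the score inside a step.

\textbf{The Full Guarantee for $\tau$-leaping:} Theorem~\ref{thm:main} implies \eqref{eq:target} under weaker hypotheses. It gives the $\tilde O(d/\eps)$ step count first obtained in \cite{dhw}, and it holds for every treatment of multiple or out-of-range jumps.

\textbf{The Euler Method and Tweedie $\tau$-leaping:} The argument does not require the sampler to have a rate matrix. The same lemma therefore recovers the companion result \cite[Theorem~3]{liang}, again with $d$ in place of $d^2S$.

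\begin{table}[h]
\centering\small
\begin{tabular}{l|p{7.2cm}|c|c}
\textbf{Reference}&\textbf{Main tools}&\textbf{Bounded scores}&\textbf{Steps}\\\hline
\cite[Thm 4.7]{ren}&Stochastic integrals, Girsanov, It\^o's formula&assumed&$d^2S^2/\eps$\\\hline
\cite[Thm 2]{liang}&Differential inequality, conditioned reverse rates, time regularity of the score&assumed&$d^2S/\eps$\\\hline
\cite[Thm 1]{dhw}&Girsanov, martingale property, Bregman decomposition, log-Sobolev inequality&not needed&$d/\eps$\\\hline
Thm~\ref{thm:main} (here)&Log-sum inequality, one-token posterior formula&not needed&$d/\eps$
\end{tabular}
\caption{Proofs of KL guarantees for $\tau$-leaping under uniform noise. Logarithmic factors are omitted. The dependence on $S$ in the first row is the one reported in \cite{liang}.}
\end{table}

\subsection{Related Works}

\textbf{Information-Theoretic Analyses:} Our starting point is the variational bound of Sohl-Dickstein et al.\ \cite{sohl}. Reeves and Pfister \cite{reeves} gave an elementary discrete-time analysis of Gaussian diffusion sampling based on the I-MMSE relation, and our proof is in the same spirit. For discrete noise, the link between score entropy and the decay of information is developed in \cite{jeon}.

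\textbf{Theory on Discrete Diffusion Samplers:} The closest works are \cite{liang} and \cite{dhw}. Controlling a discretization error through a monotone Fisher-type information is an established idea; see \cite[Section~5.2]{conforti} and \cite{dhw}. Steps 1 and 2 of our proof are thus known arguments, which we give in full. The posterior formula \eqref{eq:mu} is a one-coordinate form of the discrete Tweedie formula of \cite{lou}, and it appears in leave-one-out form in \cite{dhw2}. Our contribution is Step 3, which uses the symmetry of this formula to evaluate a whole step at once. Wan et al.\ \cite{wan} observe that the KL divergence between continuous-time path laws can be infinite when $\tau$-leaping runs on $\mathbb Z^d$. This difficulty does not arise when only the endpoints of each step are compared.

\section{Preliminaries of Discrete Diffusion Samplers}

We use the setting of \cite{liang}. Let $\X=[S]^d$ with $S\ge2$, and let $q_0$ be any law on $\X$. Write $x\sim_i y$ if $x$ and $y$ differ exactly in coordinate $i$, and $x\sim y$ if this holds for some $i$.

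\subsection{The Forward Process}

The process $(X_t)_{t\ge0}$ starts from $q_0$, and each coordinate is independently redrawn from the uniform law on $[S]$ at rate one. The token rate matrix is $R_{\mathrm{base}}=\frac1S\mathbf 1\mathbf 1^\top-\mathrm{Id}$. The transition probabilities and the marginals $q_t=q_0P_t$ satisfy
\begin{equation}\label{eq:forward}
P_t(x',x)=\prod_{i=1}^d\Big(e^{-t}\,\mathbf 1\{x^i=x'^i\}+\frac{1-e^{-t}}S\Big),
\qquad
\frac{d}{dt}q_t(x)=\frac1S\sum_{y:\,y\sim x}\big(q_t(y)-q_t(x)\big).
\end{equation}
In particular, $q_t>0$ for $t>0$. Changing one coordinate of $x$ changes one factor of the product, so
\begin{equation}\label{eq:ratio}
\frac{q_t(y)}{q_t(x)}\le1+\frac S{e^t-1}\le1+\frac St\qquad\text{for }x\sim y.
\end{equation}

\subsection{The Sampling Process}

Fix $0<\delta\le1$ and a grid $0=t_0<\dots<t_N=T-\delta$. Put $h_k=t_{k+1}-t_k$ and $u_k=T-t_k$. The sampler starts from the uniform law on $\X$ and takes $N$ Markov steps. Its output law is $p_{T-\delta}$. At step $k$ it uses positive estimates $s_{u_k}(y,x)$ of $q_{u_k}(y)/q_{u_k}(x)$ for $y\sim x$, and we set $s_{u_k}(x,x)=1$. The score-entropy loss \cite{lou} is
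\begin{equation}\label{eq:loss}
\LSE(u;s_u)=\frac1S\sum_{x\sim y}q_u(y)\,\ell\Big(\frac{s_u(y,x)\,q_u(x)}{q_u(y)}\Big),\qquad \ell(z):=z-1-\log z\ge0.
\end{equation}
To describe step $k$, abbreviate $h=h_k$ and $s=s_{u_k}$, and let
\[
\lambda(x,y)=\frac hS\,s(y,x),\qquad \Lambda_i(x)=\sum_{y:\,y\sim_i x}\lambda(x,y),\qquad \Lambda(x)=\sum_{i=1}^d\Lambda_i(x).
\]

\textbf{$\tau$-leaping:} From $x$, draw independent Poisson counts $n_y$ with means $\lambda(x,y)$ for $y\sim x$, and move to $x+\sum_y n_y(y-x)$. A coordinate that receives two or more jumps may leave $[S]$. We allow any treatment of a coordinate with multiple jumps: it may be left as computed, clipped, reduced modulo $S$, reset to $x^i$, or given only one of its jumps. The sampler may also behave arbitrarily outside $\X$.

\textbf{Euler method:} Independently for each $i$, coordinate $i$ moves to $y^i$ with probability $\lambda(x,y)$ for each $y\sim_i x$. Otherwise it stays.

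\textbf{Tweedie $\tau$-leaping:} This is the same rule, with the probability of moving to $y^i$ replaced by
\begin{equation}\label{eq:tweedie}
[e^{hR_{\mathrm{base}}}]^{y^i,x^i}\sum_{a\in[S]}[e^{-hR_{\mathrm{base}}}]^{y^i,a}\,s(x^{-i}\oplus_i a,x)
=\frac{e^h-1}S\Big(s(y,x)-(1-e^{-h})\bar s_i(x)\Big).
\end{equation}
Here $\bar s_i(x)=\frac1S\sum_a s(x^{-i}\oplus_i a,x)$, and the equality uses $e^{tR_{\mathrm{base}}}=e^{-t}\mathrm{Id}+\frac{1-e^{-t}}S\mathbf 1\mathbf 1^\top$ for real $t$.

\subsection{Key Notations}

The sum $\sum_{x\sim y}$ runs over \emph{ordered} pairs. The vector $x^{-i}$ is $x$ without coordinate $i$, and $x^{-i}\oplus_i a$ is $x$ with that coordinate set to $a$. We write $H(t)$ for the Shannon entropy of $q_t$, and define
\begin{equation}\label{eq:I}
I(t):=\frac1S\sum_{x\sim y}q_t(y)\log\frac{q_t(y)}{q_t(x)},\qquad t>0.
\end{equation}
In our results, $\lesssim$ hides universal constants and $\tilde O$ hides logarithmic factors in $d,S,1/\eps,1/\delta$.

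We use the log-sum inequality \cite[Theorem~2.7.1]{cover}: for nonnegative $a_j,b_j$,
\[
\Big(\sum_j a_j\Big)\log\frac{\sum_j a_j}{\sum_j b_j}\le\sum_j a_j\log\frac{a_j}{b_j}.
\]
We also use two of its standard consequences: entropy is concave, and applying one Markov kernel to two laws does not increase their KL divergence (data processing).

\section{Main Convergence Results}

\subsection{A Bound for General Sampling Processes}

For $x,x'\in\X$, let $K_k(x,x')$ be the probability that step $k$ moves from $x$ to $x'$. Its row sums are less than one if the sampler can leave $\X$. Define the cost of the step by
\begin{equation}\label{eq:cost}
C_k:=\E\log\frac{P_{h_k}(X_{u_{k+1}},X_{u_k})}{K_k(X_{u_k},X_{u_{k+1}})},
\end{equation}
where the expectation is over the forward process.

\begin{theorem}\label{thm:general}
If every $K_k$ is positive on $\X\times\X$ and every $h_k\le\kappa$, then
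\[
\KL{q_\delta}{p_{T-\delta}}\le d(\log S)e^{-T}+\kappa d\log(1+S/\delta)+\sum_{k=0}^{N-1}\big(C_k+h_kI(u_k)\big).
\]
\end{theorem}

To analyze a particular sampler, it therefore suffices to bound $K_k$ from below.

\subsection{The Guarantee for $\tau$-leaping}

Our only assumption on the estimates is \cite[Assumption~1]{liang}.

\begin{assumption}[Score Estimation Error]\label{ass:score}
$\sum_{k=0}^{N-1}h_k\,\LSE(u_k;s_{u_k})\le\es$.
\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:score}, if $h_k\le\kappa\le1$ for all $k$, then $\tau$-leaping satisfies
\begin{equation}\label{eq:main}
\KL{q_\delta}{p_{T-\delta}}\le d(\log S)e^{-T}+4\es+\kappa d\big(5T+\log(1+S/\delta)\big).
\end{equation}
Also, $\mathrm{TV}(q_0,q_\delta)\le d\delta$.

For small $\eps$, take $T=\log(d(\log S)/\eps)$ and $h_k=\kappa\min\{1,u_k\}$, with the last step shortened to end at $T-\delta$. Then a suitable $\kappa$ gives KL error at most $2\eps+4\es$ in $N=\tilde O(d/\eps)$ steps.
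\end{theorem}

\textbf{Comparison with \cite{liang}:} Theorem~\ref{thm:main} contains \cite[Theorem~2]{liang}. That theorem concerns a small $\delta$ and the regime $\kappa\to0$, so $\delta,\kappa\le1$ there. Its step condition implies $h_k\le\kappa$. Since $S/\delta\ge2$ and $M\ge1$, we have $\log(1+S/\delta)\le2\log(MS/\delta)$. Hence \eqref{eq:main} implies \eqref{eq:target}, with a factor $dS$ to spare in the last term.

\textbf{Comparison with \cite{dhw}:} For addition modulo $S$, the bound in \cite[Theorem~1]{dhw} has no $\kappa dT$ term and allows $\delta=0$. For that version of the sampler our one-step calculation becomes an identity, and Appendix~\ref{app:cyclic} recovers their bound as well.

\subsection{Guarantees for the Euler Method and Tweedie $\tau$-leaping}

These two rules define probabilities only when the step is small relative to the estimates. For them we retain \cite[Assumption~2]{liang}.

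\begin{assumption}[Bounded Score Estimates]\label{ass:bound}
All estimates $s_{u_k}(y,x)$ lie in $[M^{-1},M]$.
\end{assumption}

\begin{theorem}\label{thm:euler}
Let Assumptions~\ref{ass:score} and~\ref{ass:bound} hold, and let $h_k\le\kappa\min\{1,u_k\}$. Suppose that $\kappa\le1/(4M)$ for the Euler method, or $\kappa\le1/(4M^2)$ for Tweedie $\tau$-leaping. Then
\[
\KL{q_\delta}{p_{T-\delta}}\lesssim d(\log S)e^{-T}+\es+\kappa d\big(T+\log(1+S/\delta)\big).
\]
\end{theorem}

The conditions on $\kappa$ hold in the limit $\kappa\to0$ used in \cite[Theorem~3]{liang}. On the grid of Theorem~\ref{thm:main}, error $O(\eps+\es)$ takes $\tilde O(d/\eps+M)$ Euler steps or $\tilde O(d/\eps+M^2)$ Tweedie steps. The proof is in Appendix~\ref{app:euler}.

\section{Proof of Theorems \ref{thm:general} and \ref{thm:main}}\label{sec:proof}

Steps 1 and 2 prove Theorem~\ref{thm:general}, and Step 3 applies it to $\tau$-leaping. Nothing from the appendices is used.

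\medskip
\noindent\textbf{Step 1: Decomposing the total error.}
Consider paths $(x_0,\dots,x_N)\in\X^{N+1}$. The forward process, read at times $u_0,\dots,u_N$, and the sampler give such a path the respective probabilities
\[
q_\delta(x_N)\prod_{k}P_{h_k}(x_{k+1},x_k)\qquad\text{and}\qquad S^{-d}\prod_kK_k(x_k,x_{k+1}).
\]
For fixed $x_N$, the first expression sums to $q_\delta(x_N)$ and the second to at most $p_{T-\delta}(x_N)$. Applying the log-sum inequality for each $x_N$ gives
\[
\KL{q_\delta}{p_{T-\delta}}\le d\log S-H(\delta)+\sum_kC_k.
\]
Given $X_0$, the coordinates of $X_T$ are independent, and the law of each is a mixture with weight $1-e^{-T}$ on the uniform law. By concavity of entropy, $H(T)\ge d(1-e^{-T})\log S$. Therefore
\begin{equation}\label{eq:step1}
\KL{q_\delta}{p_{T-\delta}}\le d(\log S)e^{-T}+H(T)-H(\delta)+\sum_kC_k.
\end{equation}

\noindent\textbf{Step 2: Comparing the entropy gain with a Riemann sum.}
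By \eqref{eq:forward},
\[
H'(t)=\frac1S\sum_{x\sim y}\big(q_t(x)-q_t(y)\big)\log q_t(x)=I(t),
\]
where the second equality swaps $x$ and $y$ in the first term. Identify $\X$ with $\mathbb Z_S^d$, and let $G$ be the set of vectors with exactly one nonzero coordinate. Then \eqref{eq:I} reads
\[
I(t)=\frac1S\sum_{g\in G}\KL{q_t}{q_t(\cdot+g)}.
\]
So $I\ge0$. Since $P_h$ commutes with translations, data processing shows that $I$ is nonincreasing. By \eqref{eq:ratio}, $I(t)\le d\log(1+S/t)$. It follows that
\[
H(T)-H(\delta)-\sum_kh_kI(u_k)\le\sum_kh_k\big(I(u_{k+1})-I(u_k)\big)\le\kappa I(\delta)\le\kappa d\log(1+S/\delta).
\]
Together with \eqref{eq:step1}, this proves Theorem~\ref{thm:general}.

\medskip
\noindent\textbf{Step 3: Bounding the cost of one step.}
Fix $k$ and write
\[
h=h_k,\quad u=u_k,\quad q=q_u,\quad s=s_u,\quad L=\LSE(u;s_u),\quad X=X_u,\quad Y=X_{u-h}.
\]
One way for $\tau$-leaping to move from $x$ to $x'$ is to draw each required single-coordinate jump exactly once, and no other jump. Hence
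\begin{equation}\label{eq:W}
K_k(x,x')\ge W(x,x'):=e^{-\Lambda(x)}\prod_{i:\,x'^i\ne x^i}\lambda(x,\,x^{-i}\oplus_i x'^i).
\end{equation}
This is the only property of the sampler that we need.

\begin{lemma}\label{lem:step}
If $h\le1$, then $\displaystyle \E\log\frac{P_h(Y,X)}{W(X,Y)}+hI(u)\le4hL+5dh^2$.
\end{lemma}

\begin{proof}
Put $\gamma=1-e^{-h}$, $\eta=e^h-1$ and $m=d(S-1)/S$. Then $\gamma\le h\le\eta\le2h$ and $\eta-\gamma=\eta\gamma$. For $x\sim_i y$, define
\[
\mu(x,y):=\PP(X=x,\ Y^i=y^i).
\]
In $P_h(Y,X)$, a changed coordinate contributes the factor $\gamma/S\le h/S$. An unchanged coordinate contributes $1-\gamma m/d\le e^{-\gamma m/d}$, and the expected number of these is at least $d(1-\gamma)$. Dividing by $W(X,Y)$ cancels the factors $h/S$, and so
\begin{equation}\label{eq:expand}
\E\log\frac{P_h(Y,X)}{W(X,Y)}\le-m\gamma(1-\gamma)+\sum_{x\sim y}\Big(\frac hS\,q(x)s(y,x)-\mu(x,y)\log s(y,x)\Big).
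\end{equation}

We now compute $\mu$. Fix $x\sim_i y$ and let $b=\PP(X^{-i}=x^{-i},\,Y^i=y^i)$. Independently of $Y$ and $X^{-i}$, coordinate $i$ is redrawn uniformly with probability $\gamma$ and kept otherwise. Thus
\[
\mu(x,y)=\frac\gamma S\,b,\qquad q(y)=(1-\gamma)b+\frac\gamma S\,\PP(X^{-i}=x^{-i}).
\]
Eliminating $b$, and using $\gamma/(1-\gamma)=\eta$, gives
\begin{equation}\label{eq:mu}
\mu=\nu-w,\qquad \nu(x,y):=\frac\eta S\,q(y),\qquad w(x,y):=\frac{\eta\gamma}{S^2}\,\PP(X^{-i}=x^{-i}).
\end{equation}
From here on, all sums run over $x\sim y$. We have $\sum\nu=m\eta$ and $\sum w=m\eta\gamma$. Also $0\le w\le\nu$, because $\mu\ge0$.

Since $x^{-i}=y^{-i}$, the weight $w$ is symmetric in $(x,y)$. The function $\log(q(y)/q(x))$ is antisymmetric, so its sum against $w$ vanishes. Hence
\begin{equation}\label{eq:cancel}
\sum\mu\log\frac{q(y)}{q(x)}=\sum\nu\log\frac{q(y)}{q(x)}=\eta I(u)\ge hI(u).
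\end{equation}

Finally, let $z(x,y)=s(y,x)q(x)/q(y)$. Then $\frac hSq(x)s(y,x)\le\nu z$, and $\sum\nu\,\ell(z)=\eta L$ by \eqref{eq:loss}. The inequality $2\log z\le z$ says that $\log z\le1+\ell(z)$. By \eqref{eq:cancel}, the sum in \eqref{eq:expand} plus $hI(u)$ is at most
\begin{align*}
\sum(\nu z-\mu\log z)
&=\sum\nu\big(1+\ell(z)\big)+\sum w\log z\\
&\le\sum(\nu+w)\big(1+\ell(z)\big)\ \le\ m\eta(1+\gamma)+2\eta L.
\end{align*}
Adding the remaining term $-m\gamma(1-\gamma)$ gives $2\eta L+m(2\eta\gamma+\gamma^2)\le4hL+5dh^2$.
\end{proof}

By \eqref{eq:W}, Lemma~\ref{lem:step} and Assumption~\ref{ass:score},
\[
\sum_k\big(C_k+h_kI(u_k)\big)\le4\es+5\kappa dT.
\]
Theorem~\ref{thm:general} now gives \eqref{eq:main}. A union bound over the coordinates gives $\mathrm{TV}(q_0,q_\delta)\le\PP(X_0\ne X_\delta)\le d\delta$.

It remains to count the steps. On the stated grid, a full step lowers $u_k$ by $\kappa$ while $u_k>1$. Afterwards it multiplies $u_k$ by $1-\kappa\le e^{-\kappa}$. So $N\le2+(T+\log\delta^{-1})/\kappa$. The choice $\kappa=\eps/\big(d(5T+\log(1+S/\delta))\big)$ makes the first and last terms of \eqref{eq:main} equal to $\eps$, and gives $N=\tilde O(d/\eps)$. This proves Theorem~\ref{thm:main}.\qed

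\section{Conclusion}

The KL guarantee for $\tau$-leaping follows from the variational bound, the concavity of entropy along the forward process, and one calculation with the posterior of a single token. The argument uses the sampler only through a lower bound on its transition probabilities, so it applies to several samplers with little change. The cancellation \eqref{eq:cancel} and the monotonicity of $I$ both use the structure of uniform noise. It would be useful to know which other forward processes admit an equally direct analysis.

\appendix

\section{Proof of Theorem \ref{thm:euler}}\label{app:euler}

We keep the notation of Step 3. We show that both samplers satisfy \eqref{eq:W} up to correction factors, and then bound the cost of these factors.

\subsection{Step 1: Bounding the kernels from below}

For $x\sim_i y$, set $\theta(x,y)=0$ for the Euler method and $\theta(x,y)=\gamma\bar s_i(x)/s(y,x)$ for Tweedie $\tau$-leaping. The conditions on $\kappa$ give $\Lambda_i\le1/4$ and $0\le\theta\le1/4$. By \eqref{eq:tweedie} and $h\le\eta\le h(1+h)$, the probability that coordinate $i$ moves to $y^i$ lies between $(1-\theta)\lambda$ and $(1+h)\lambda$ for both samplers.

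Use $1-a\ge e^{-a-a^2}$ for $0\le a\le1/2$. The moving probability is then at least $\lambda e^{-2\theta}$, and the staying probability is at least $\exp(-(1+h)\Lambda_i-4\Lambda_i^2)$. Multiplying over the coordinates gives
\[
K_k(x,x')\ge W(x,x')\exp\Big(-h\Lambda(x)-4\sum_i\Lambda_i(x)^2-2\sum_{i:\,x'^i\ne x^i}\theta(x,\,x^{-i}\oplus_i x'^i)\Big).
\]
By Lemma~\ref{lem:step},
\begin{equation}\label{eq:extra}
C_k+hI(u)\le4hL+5dh^2+h\,\E\Lambda(X)+4\,\E\sum_i\Lambda_i(X)^2+2\sum_{x\sim y}\mu\theta.
\end{equation}

\subsection{Step 2: Bounding the three extra terms}

The inequality $2\log z\le z$ also gives $z\le2+2\ell(z)$. Hence
\[
\E\Lambda(X)=\frac hS\sum_{x\sim y}q(y)z\le2h(d+L).
\]

Next, \eqref{eq:forward} gives $q(x)\ge\frac{1-e^{-u}}S\PP(X^{-i}=x^{-i})$. Since $1-e^{-u}\ge\frac12\min\{1,u\}$, we obtain $\frac hS\sum_{y:\,y\sim_i x}q(y)/q(x)\le2\kappa$. Using $z\le2+2\ell(z)$ again,
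\[
\Lambda_i(x)\le4\kappa+\frac{2h}S\sum_{y:\,y\sim_i x}\frac{q(y)}{q(x)}\,\ell(z).
\]
Multiply by $\Lambda_i(x)$, and use $\Lambda_i\le1/4$ in the last term. Summing over $i$ and averaging over $x$ gives
\[
\E\sum_i\Lambda_i(X)^2\le4\kappa\,\E\Lambda(X)+\tfrac12hL.
\]

The last term of \eqref{eq:extra} occurs only for Tweedie $\tau$-leaping. The minimum of $z+\ell(z)$ is $\log2>1/2$, so $\theta\le2z\theta+\ell(z)/2$. Moreover, $q(y)z\theta=q(x)\gamma\bar s_i(x)\le q(x)(\Lambda_i(x)+h)$. Since $\mu\le\frac{2h}Sq(y)$,
\[
\sum_{x\sim y}\mu\theta\le4h\big(\E\Lambda(X)+dh\big)+hL.
\]

As $h\le\kappa\le1$, these bounds and \eqref{eq:extra} give $C_k+hI(u)\lesssim hL+\kappa dh$. Sum over $k$ and apply Theorem~\ref{thm:general}.\qed

\section{The Case of Addition Modulo $S$}\label{app:cyclic}

The following is \cite[Theorem~1]{dhw} with explicit constants. We include it so that the two methods can be compared on the same statement.

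\begin{proposition}
Suppose that $\tau$-leaping adds its jumps in $\mathbb Z_S^d$. Under Assumption~\ref{ass:score}, for any $\delta\ge0$ and any grid with $h_k\le\kappa$,
\[
\KL{q_\delta}{p_{T-\delta}}\le d(\log S)e^{-T}+\es+\kappa d\big(1+\log(1+S/\kappa)\big).
\]
\end{proposition}

\begin{proof}
Fix a step, with the notation of Section~\ref{sec:proof}. We can write $X=Y-\sum_{g\in G}n_gg$, where the counts $n_g$ are Poisson with mean $h/S$, independent of each other and of $Y$. Call their joint law $\rho$. From $x$, the sampler moves to $x+\sum_gn_gg$, using independent Poisson counts with means $\frac hSs(x+g,x)$. Call that joint law $\rho_x$.

Thus $P_h(x',x)$ and $K_k(x,x')$ are the probabilities of the same set $\{n:\sum_gn_gg=x'-x\}$ under $\rho$ and $\rho_x$. By the log-sum inequality,
\[
C_k\le\E\log\frac{\rho(n)}{\rho_X(n)}=\sum_{g\in G}\E\Big[\frac hS\big(s(X+g,X)-1\big)-n_g\log s(X+g,X)\Big].
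\]
The Poisson weights satisfy $j\,\PP(n_g=j)=\frac hS\PP(n_g=j-1)$. This gives the Stein--Chen identity $\E[n_gf(X)]=\frac hS\E f(X-g)$ for every function $f$. The right-hand side above therefore equals
\[
\frac hS\sum_{x\sim y}\big(q(x)s(y,x)-q(y)-q(y)\log s(y,x)\big)=hL-hI(u).
\]

The proof of \eqref{eq:step1} also applies when $\delta=0$, and $H$ is continuous at $0$. For $t\in[u_{k+1},u_k]$, monotonicity gives $I(u_k)\ge I(t+\kappa)$. Hence
\[
H(T)-H(\delta)-\sum_kh_kI(u_k)\le\int_\delta^T\big(I(t)-I(t+\kappa)\big)\,dt\le\int_0^\kappa I(t)\,dt.
\]
For $t\le\kappa$, we have $I(t)\le d\log(1+S/\kappa)+d\log(\kappa/t)$. So the last integral is at most $\kappa d(1+\log(1+S/\kappa))$. Substituting these bounds into \eqref{eq:step1} completes the proof.
\end{proof}

\end{document}
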